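# The Cost of Copying a Euclidean Database through k-Nearest-Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A database that answers a similarity query with its $k$ nearest records can be copied by automated queries. Altiparmak, Tosun and Ferhatosmanoglu showed this with a grid of probes whose size is exponential in the dimension $n$. Counting shows only that $N$ records require $N/k$ queries. We study this gap for Euclidean distance, exact replies and adaptive queries anywhere in $\mathbb R^n$, when the attacker knows $N$ and a bound on the diameter of the data. We give a randomized attack that copies any database with $O((N/k)\log N)$ queries, independently of the dimension and the spacing of the records. We prove that this is optimal in the worst case when $n\ge\ln N$ and $\ln N\le k\le N/C$, for an absolute constant $C$. If also $k\le N^{1-\gamma}$ for a fixed $\gamma>0$, then obtaining one percent of the records has the same worst-case order of cost as obtaining all of them. For $k=1$ we prove a lower bound of $\Omega(N\min\{n,\log N/\log\log N\})$, again even for one percent of the records.

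## I. Introduction

The owner of a valuable collection of records may offer similarity search to outside users while wishing to keep the collection itself. Every answer gives part of the collection away. To set a price or a quota for queries, the owner needs to know how many of them it takes to make a copy.

Altiparmak, Tosun and Ferhatosmanoglu [1] posed this problem for two models:

- *Reply Model.* The server returns the $k$ records nearest to the query.
- *Score Model.* The server returns only the distance to the nearest record.

For the reply model, their Corollary 2.1 copies a database in the box $\prod_i[l_i,u_i]$ with $\prod_{i=1}^n(\lfloor\sqrt n\,(u_i-l_i)/c_k\rfloor+1)$ probes. Here $c_k$ is the least distance from a record to its $k$th neighbor. In their experiments, adaptive attacks need far fewer probes, and the number falls as $k$ grows. The only lower bound they give for this model comes from counting the returned records.

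We consider two questions:

- How far can the number of queries be reduced, as a function of $N$ and $k$?
- Is it cheaper to obtain a fixed fraction of the records than to obtain all of them?

Throughout, the database is a set $X\subset\mathbb R^n$ of $N>k$ distinct records. Distance is Euclidean, arithmetic is exact, and ties are broken lexicographically. The attacker knows $N$, $k$ and a bound $\Delta$ on the diameter of $X$. It may use randomness and may choose each query anywhere in $\mathbb R^n$ after seeing the earlier replies. It finally outputs a finite list of points, and a record is *discovered* if it is on this list. The letters $c$ and $C$ denote positive absolute constants that may change between uses. Put

$$\Lambda(x)=\min\Big\{n,\ \frac{\ln x}{\ln\big(2+(\ln x)/k\big)}\Big\}.$$

We prove three results.

1. With high probability, $O((N/k)\log N)$ queries discover any database (Theorem 2.1).
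2. If $N\ge Ck$, then discovering the whole database takes $\Omega((N/k)\Lambda(N))$ queries in the worst case (Theorem 3.1).
3. If $N\ge Ck$, then there is a distribution of databases on which $Q$ queries discover at most $CkQ/\Lambda(N/k)+\sqrt{kN}$ records, with probability at least $1-k/N$ (Theorem 3.2).

When $n,k\ge\ln N$, we have $\Lambda(N)=\Theta(\log N)$, so the first two bounds match. A logarithmic cost for finding the last few records is familiar from coupon collecting. The third result shows that the logarithm can be forced long before that stage.

### A. Related Work

**Crawling Hidden Databases** Yan et al. [2] give $k$-NN crawling algorithms whose cost is bounded in terms of the dimension and the number of records. For axis-parallel range queries whose answers are truncated to $k$ records, Sheng et al. [3] prove a tight $\Theta(nN/k)$ bound on numeric data. Their hard instance places extra records beside groups of $k$ coincident records on a line. We use the same device in Section III.

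**Reconstruction from Nearest Neighbor Queries** The following results concern $k=1$. Har-Peled et al. [4] obtain $O(N)$ queries in fixed dimension. Prabhu and Woodruff [5] obtain $N^{O(n)}$ queries on the unit sphere. Black and So [6] obtain $N\,2^{O(n)}$ queries on every compact domain and $N\,2^{O(\min\{n,N\})}$ on the sphere, without knowing $N$. They also hide a random record on a sphere around a known record to prove lower bounds exponential in $n$, when queries are confined to a ball or a cone. Black, Roy and Soriano [7] prove an $\Omega(N\log N)$ lower bound when records and queries lie in the Boolean hypercube.

These lower bounds restrict where the attacker may query, and ours do not. We know of no published superlinear lower bound for unrestricted Euclidean queries, or dimension-independent upper bound near $N/k$.

**Random Rays and Sampling** Shooting a random ray from a point to find a Voronoi neighbor is an established technique; see Mitchell et al. [8]. Sampling points in order to control ranges with about $k$ points follows Clarkson and Shor [9]. Our connectivity proof is modeled on the cut counting of Karger [10] and its extension to hypergraphs by Kogan and Krauthgamer [11]. Those theorems concern undirected structures. An attack follows directed hyperedges, so we give a separate count that uses the geometry.

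Section II presents the attack, and Section III proves the lower bounds. Section IV compares the bounds and the two models. Section V concludes.

## II. Vulnerability of the Reply Model

We use two standard estimates. If $a$ is a unit vector and $g$ is uniform on the unit sphere of $\mathbb R^n$, then

$$\Pr[\,|\langle a,g\rangle|\le s\,]\le s\sqrt n. \tag{1}$$

A sum of independent indicators with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. For $0<\eta\le1$, it is at least $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$. We call these the Chernoff bounds.

### A. Sweep Scheme

**Definition 2.1:** For a point $x$ and a unit vector $g$, the *sweep* $(x,g)$ is the growing family of balls with center $x+tg$ and radius $t>0$. A point $y$ *enters* the sweep if $\langle y-x,g\rangle>0$. Its *entry time* is
$$\frac{\|y-x\|^2}{2\langle y-x,g\rangle}.$$
For a finite set $P$, the *list* $A_r^P(x,g)$ consists of the first $r$ points of $P$ to enter, or all that enter if there are fewer. The *predecessors* of $y$ are the points of $P$ that enter before it.

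A point lies in the open ball of time $t$ exactly when its entry time is less than $t$. We call $\langle y,g\rangle$ the *height* of $y$, so the points that enter are those higher than $x$.

All directions below are uniformly distributed. Almost surely, distinct records have distinct heights, and those that enter have distinct entry times. Indeed, equal entry times for $y\ne y'$ force $g$ to be orthogonal to the nonzero vector $(y-x)/\|y-x\|^2-(y'-x)/\|y'-x\|^2$. We ignore these null events.

The scheme is given in Figure 1. Its parameters are

$$\kappa=\lceil k/2\rceil,\qquad \rho=\min\Big\{1,\frac{32\ln N}{\kappa}\Big\},\qquad r=\min\{\kappa,\lceil\ln N\rceil\},$$
$$T=1+\Big\lceil\frac{54\ln N}{r}\Big\rceil,\qquad t_{\max}=\sqrt n\,\Delta N^5.$$

```
Each record is marked with probability ρ when it is first seen.

Known = sim_search(any point)
while Known has a marked record x that is not yet processed
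    for i = 1 to T do
        read(x, a fresh random direction)
output Known

read(x, g):
    repeat
        t = κ-th smallest entry time among Known (∞ if there is none)
        t = min(t, t_max)
        Reply = sim_search(x + t g)
        Known = Known ∪ Reply
    until some record of Reply is at distance ≥ t from x + t g
```

Fig. 1. Sweep scheme

**Lemma 2.1:** If all records that enter $(x,g)$ do so before $t_{\max}$, then $A_\kappa^X(x,g)$ is known after `read`$(x,g)$. Any $s$ calls to `read` use at most $s+2N/k$ queries in total.

*Proof:* The last reply of a call includes a record outside the open ball of time $t$. It therefore includes every record inside that ball. If $t=t_{\max}$, these are all the records that enter. Otherwise at least $\kappa$ records have entered by time $t$, and the one entering exactly at $t$ was already known. This proves the first claim.

Before a query, the open ball contains at most $\kappa-1$ known records. If the query is not the last of its call, all $k$ returned records lie in this ball, so at least $k/2$ of them are new. There are at most $2N/k$ such queries. ■

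### B. Symmetry of Sweeps

In this subsection and the next, fix a set $P$ of at most $N$ points and write $A=A_r^P$.

**Lemma 2.2:** Let $x,y\in P$ be distinct and let $W\subseteq P\setminus\{x,y\}$. The probability that $y$ enters $(x,g)$ with predecessor set $W$ equals the probability that $x$ enters $(y,g)$ with predecessor set $W$.

*Proof:* Put $v=y-x$ and $g'=g-2\langle g,v\rangle v/\|v\|^2$. This reflection preserves the uniform distribution, and $\langle x-y,g'\rangle=\langle y-x,g\rangle$. Thus $y$ enters $(x,g)$ at time $t$ exactly when $x$ enters $(y,g')$ at time $t$. In that case $y+tg'=x+tg$, so the two balls coincide. Both predecessor sets consist of the points of $P$ in the interior of this ball. ■

Call $S\subset P$ a *cut* if $r\le|S|<|P|$. For a cut $S$, put

$$U=P\setminus S,\qquad p_x=\Pr[A(x,g)\subseteq S],\qquad h(S)=\sum_{x\in S}(1-p_x),\qquad \pi(S)=\prod_{x\in S}p_x.$$

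Note that $\pi(S)\le e^{-h(S)}$. Let $b(g)$ count the points $x\in S$ whose list $A(x,g)$ meets $U$. Then $\mathbb E\,b(g)=h(S)$.

**Lemma 2.3:** Every cut satisfies $h(S)\ge r/2$.

*Proof:* The number $b(g)$ also counts the pairs $(x,y)\in S\times U$ such that $y\in A(x,g)$ and all predecessors of $y$ lie in $S$. Let $b'(g)$ count the pairs $(x,y)\in S\times U$ such that $x\in A(y,g)$ and all predecessors of $x$ lie in $S$. Lemma 2.2 gives $\mathbb E\,b'=\mathbb E\,b=h(S)$.

Let $y$ be the highest point of $U$, and suppose that $j$ points of $S$ are higher. The list of $y$ shows that $b'(g)\ge\min\{j,r\}$. If $j<r$, consider the points of $S$ with ranks $j+1,\dots,r$ from the top of $S$. Each has $y$ above it and fewer than $r$ points of $S$ above it, so its list meets $U$. Hence $b(g)\ge r-j$. In both cases $b(g)+b'(g)\ge r$, and we take expectations. ■

Put $\theta=N^{-2/r}$. Since $r\le\lceil\ln N\rceil\le2\log_2N$, we have $\theta\le1/2$.

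**Lemma 2.4:** Every cut satisfies
$$\sum_{y\in U}\mathbb E\,\theta^{|A(y,g)\cap U|}\le 10\,h(S)/r.$$

*Proof:* For a given $g$, each $y\in U$ falls under at least one of three cases.

◇ *The list of $y$ has fewer than $r$ points.* It then contains all points higher than $y$. The exponents of such points $y$ are distinct, so they contribute at most $\sum_{j\ge0}\theta^j\le2$.

◇ *The list has more than $r/2$ points of $U$.* These points $y$ contribute at most $N\theta^{r/2}=1$.

◇ *The list has at least $r/2$ points of $S$.* Then
$$\theta^{|A(y,g)\cap U|}\le\frac2r\sum_{x\in A(y,g)\cap S}\theta^{\,\#\{\text{predecessors of }x\text{ in }U\}}.$$
Sum the right side over all $y\in U$ and take expectations. By Lemma 2.2, the result equals
$$\frac2r\sum_{x\in S}\mathbb E\sum_{y\in A(x,g)\cap U}\theta^{\,\#\{\text{predecessors of }y\text{ in }U\}}.$$
The inner sum is zero when $A(x,g)\subseteq S$, and is at most $2$ otherwise. This case therefore contributes at most $4h(S)/r$.

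The total is at most $3+4h(S)/r$, which is at most $10h(S)/r$ by Lemma 2.3. ■

### C. Why the Scheme Does Not Stop Early

The scheme misses a marked record only if its sweeps fail to leave the marked records already known. There are exponentially many sets at which this could happen. We bound their total probability by describing each one through a few points of its complement.

**Lemma 2.5:** Give each point of $P$ its own $T$ independent directions. With probability at least $1-6N^{-3}$, every cut $S$ contains a point one of whose $T$ lists meets $P\setminus S$.

*Proof:* Consider an auxiliary experiment. Draw one common direction $g$. Independently, each point is *aligned* with probability $1-\theta$. An aligned point uses $g$, and any other point uses a fresh direction of its own. Draw an arc from each point to every member of its list.

For a cut $S$, call $y\in U$ a *seed* if its list contains no aligned point of $U$. Call $S$ *good* if no arc leaves $S$ and there are at most $40h(S)/r$ seeds.

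(1) *In each outcome, a good cut is determined by its seeds.* A point of $U$ that is not a seed has an arc to an aligned point of $U$. An arc from an aligned point strictly increases the height in direction $g$. Hence every point of $U$ can reach a seed. No point of $S$ can, because no arc leaves $S$. So $U$ is exactly the set of points that can reach a seed. It follows that in every outcome

$$\sum_{S\text{ good}}N^{-40h(S)/r}\le\sum_{J\subseteq P}N^{-|J|}\le(1+1/N)^N<3. \tag{2}$$

(2) *A fixed cut is good with probability at least $\frac12N^{-8h(S)/r}\pi(S)$.* The direction used by a point is uniform and independent of which other points are aligned. So the expected number of seeds is the sum in Lemma 2.4. By Markov's inequality, with probability at least $1/2$ there are at most $40h(S)/r$ seeds and also $b(g)\le4h(S)$.

This event depends only on $g$ and on the choices made at points of $U$. Condition on these. The points $x\in S$ then have their lists inside $S$ independently, with probabilities
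$$(1-\theta)\,\mathbf 1[A(x,g)\subseteq S]+\theta p_x.$$
This is at least $p_x$, except at $b(g)$ points where it equals $\theta p_x$. On the event above, the product is at least $\theta^{4h(S)}\pi(S)=N^{-8h(S)/r}\pi(S)$.

Taking expectations in inequality (2) now gives
$$\sum_S\pi(S)\,N^{-48h(S)/r}\le6,$$
where the sum is over all cuts. In the experiment of the lemma, a given cut fails with probability
$$\pi(S)^T\le\pi(S)\,e^{-(T-1)h(S)}\le\pi(S)\,N^{-54h(S)/r}\le N^{-3}\,\pi(S)\,N^{-48h(S)/r}.$$
The last step uses Lemma 2.3. Summing over cuts proves the lemma. ■

**Theorem 2.1:** For every $n\ge1$, every $1\le k<N$ and every database of $N$ records in $\mathbb R^n$ with diameter at most $\Delta$, the following holds with probability $1-O(N^{-2})$. The sweep scheme discovers the whole database and uses $O((N/k)\log N)$ queries. The implied constants are absolute.

*Proof:* Draw in advance the mark and the $T$ directions of every record. Let $P$ be the set of marked records. We exclude five events.

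(a) *Some record enters one of these sweeps at time $t_{\max}$ or later.* By (1), this has probability at most $N^2T\cdot N^{-5}$.

(b) *The first reply, or one of the lists $A^X_\kappa(x,g)$ of size $\kappa$, has fewer than $r$ marked records.* This is impossible if $\rho=1$. Otherwise $T\le55$, and each such set has at least $32\ln N\ge2r$ marked records in expectation. The probability is at most $(55N+1)N^{-4}$.

(c) *The conclusion of Lemma 2.5 fails for $P$.* This has probability at most $6N^{-3}$.

(d) *Some unmarked record $y$ lies in no list $A_\kappa^X(x,g)$ of a marked record $x$.* This requires $\rho<1$. Every other record enters one of the sweeps $(y,g)$ and $(y,-g)$, and $N-1\ge\kappa$. Lemma 2.2, applied to $X$, therefore gives
$$\sum_{x\ne y}\Pr[y\in A_\kappa^X(x,g)]=\mathbb E\,|A_\kappa^X(y,g)|\ge\kappa/2.$$
Marks and directions are independent across records. Using only the first direction of each record, we see that (d) has probability at most $Ne^{-\rho\kappa/2}=N^{-15}$.

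(e) *More than $2\rho N$ records are marked.* This also requires $\rho<1$, and has probability at most $e^{-\rho N/3}\le N^{-10}$.

Suppose none of these occurs, and let $S$ be the set of marked records known at the end. By (b), $|S|\ge r$ and $A_r^P(x,g)\subseteq A_\kappa^X(x,g)$ for every sweep. By (a) and Lemma 2.1, all lists $A_r^P(x,g)$ drawn for points $x\in S$ lie in $S$. By (c), $S=P$. By (d), all unmarked records are known as well.

The number of queries is at most $1+2\rho NT+2N/k$. If $\rho<1$, then $T\le55$. If $\rho=1$, then $\kappa\le32\ln N$ and $r\ge\kappa/32$. In both cases $\rho T=O((\log N)/k)$. ■

The scheme may query far outside the range of the data. Some such freedom is necessary, by the lower bound for the ball in [6]. If the records are unit vectors, however, a query $q\ne0$ has the same reply as $q/\|q\|$. So Theorem 2.1 also holds for cosine similarity with unit queries.

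## III. Limits of Attacks in the Reply Model

We construct a small set of records, called a *block*, with many places where further records can be hidden. The attacker may know the block completely. We show that it still needs many queries to examine all but a small fraction of the hiding places.

### A. Hiding Records in a Block

Fix an integer $d\ge3$.

**Lemma 3.1:** There is a set $F$ of at most $C(k+d)$ unit vectors in $\mathbb R^d$ such that, for every unit vector $a$, at least $k$ members $f\in F$ satisfy $\langle a,f\rangle\ge1/(2\sqrt d)$.

*Proof:* By (1), each such cap has measure at least $1/4$. Half-spaces have VC dimension $d+1$. By the theorem of Vapnik and Chervonenkis [12], a uniform sample of any size at least $Cd$ estimates the measures of all caps to within $1/8$, with positive probability. Take a sample whose size is also at least $8k$. ■

Put
$$\ell=40+\lfloor d/k\rfloor,\qquad \varepsilon=\ell^{-5},\qquad R=90d,\qquad \lambda=\frac{\varepsilon^2}{12R},\qquad \delta=\ell^{-d}.$$

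**Definition 3.1:** Work in $\mathbb R\times\mathbb R^d$. The *sites* are the points $s_i=(i/\ell,0)$ for $1\le i\le\ell$. The *block* $G$ consists of

- a cluster of $k$ distinct records within distance $\lambda$ of each site,
- the inner frame $K=\{-2,2\}\times F$, and
- the outer frame $6\sqrt d\,K$.

Its *center* is the origin, and its *zone* is the closed ball of radius $R$ about the center. The *hiding sphere* of site $i$ is $\{s_i+(0,\varepsilon u):\|u\|=1\}$.

The block lies in its zone. Since $k+d\le\ell k\le40k+d$, its size $m$ satisfies
$$k\le m\le C\ell k\qquad\text{and}\qquad m\le C(k+d).$$
By Lemma 3.1, for every query $q=(q_0,q')$ there are $k$ records $y\in K$ with

$$\langle q,y\rangle\ge2|q_0|+\frac{\|q'\|}{2\sqrt d}\ge\frac{\|q\|}{2\sqrt d}. \tag{3}$$

**Lemma 3.2:** If $q$ is outside the zone and $\|z\|\le2$, then at least $k$ records of $G$ are strictly closer to $q$ than $z$ is.

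*Proof:* By (3), there are $k$ records $y$ of the outer frame with $\langle q,y\rangle\ge3\|q\|$. Each has $\|y\|^2=180d$, so
$$\|q-y\|^2-\|q-z\|^2\le180d-6\|q\|+4\|q\|<0.\qquad■$$

**Definition 3.2:** A query $q$ *exposes* a point $w$ of a hiding sphere if there is a point $z$ within distance $\lambda$ of $w$ such that fewer than $k$ records of $G$ are strictly closer to $q$ than $z$ is.

In any database containing $G$, a record within distance $\lambda$ of $w$ can be returned only by a query that exposes $w$. Queries outside the zone expose nothing, by Lemma 3.2.

**Definition 3.3:** For a query in the zone, let $s_j$ be its nearest site, taking the smaller index in a tie. The query puts *load* $8$ on each site $i$ with $|i-j|\le1$, and load $1/\ell$ on every other site. A query outside the zone puts no load on the sites.

One query puts total load at most $25$ on a block.

**Lemma 3.3:** If finitely many queries put total load at most $d/2$ on a site, then they leave at least a fraction $\delta$ of its hiding sphere unexposed.

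*Proof:* Fix a site $i$ and a query $q=(q_0,q')$ in the zone, with nearest site $s_j$. Put
$$a=\|q-s_i\|^2-\|q-s_j\|^2\ge0,\qquad \beta=\|q'\|/\sqrt d.$$
The squared distances from $q$ to consecutive sites have second difference $2/\ell^2$. Hence $a\ge2/\ell^2$ whenever $|i-j|\ge2$.

Suppose that $q$ exposes $w=s_i+(0,\varepsilon u)$ through the point $z$. Within the ball of radius $2$ about the center, a displacement of at most $\lambda$ changes the squared distance to $q$ by at most $2(R+2)\lambda\le\varepsilon^2/4$. We obtain three estimates of squared distances to $q$.

- For the $k$ records clustered at $s_j$, it is at most $\|q-s_i\|^2-a+\varepsilon^2/4$.
- For the $k$ records in (3), it is at most $\|q-s_i\|^2+5-\beta$. This uses $\|y\|^2=5$ and $|\langle q,s_i\rangle|\le|q_0|$.
- For $z$, it is at least $\|q-s_i\|^2+3\varepsilon^2/4-2\varepsilon\langle q',u\rangle$.

By the definition of exposure, the third quantity is at most each of the first two. Therefore
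$$2\varepsilon\langle q',u\rangle\ge\varepsilon^2/2+\max\{a,\beta-5\}.$$
In particular, queries with $q'=0$ expose nothing, and we discard them. For the others put $v_q=q'/\|q'\|$. Then
$$\sqrt d\,\langle v_q,u\rangle\ge\frac{\varepsilon^2/2+\max\{a,\beta-5\}}{2\varepsilon\beta}.$$

If $\beta\ge10$, the right side is at least $1/(4\varepsilon)\ge\ell^2$. If $\beta<10$, it is at least $\varepsilon/40\ge\ell^{-6}$, and for $|i-j|\ge2$ it is at least $\ell^3/10\ge\ell^2$. So exposure requires $\sqrt d\,\langle v_q,u\rangle\ge\tau_q$, where $\tau_q=\ell^{-6}$ for a query of load $8$ and $\tau_q=\ell^2$ for a query of load $1/\ell$.

Write a uniform $u$ as $\xi/\|\xi\|$, with $\xi$ standard Gaussian in $\mathbb R^d$. The point $w$ is unexposed if
$$\|\xi\|>\sqrt d/\ell\qquad\text{and}\qquad|\langle v_q,\xi\rangle|\le\tau_q/\ell\ \text{ for every query }q.$$

Šidák's inequality [13] states that the standard Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures. A slab of half-width $\ell^{-7}$ has measure at least $\ell^{-8}$. A slab of half-width $\ell$ has measure at least $1-\ell^{-2}\ge\ell^{-1/\ell}$. Thus the slab of a query with load $L$ has measure at least $\ell^{-L}$, and the intersection has measure at least $\ell^{-d/2}$.

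The chi-square bound $\Pr[\|\xi\|^2\le xd]\le(xe^{1-x})^{d/2}$, valid for $0<x<1$, gives
$$\Pr[\|\xi\|\le\sqrt d/\ell]\le(e/\ell^2)^{d/2}\le\tfrac12\ell^{-d/2}.$$
The unexposed fraction is therefore at least $\frac12\ell^{-d/2}\ge\delta$. ■

### B. Choice of Dimension

Both lower bounds use $d=\lfloor\Lambda(x)/54\rfloor$, with $x=N$ in the first and $x=N/k$ in the second.

Suppose $d\ge3$. Since $d\le\ln x$, we have $\ell\le(2+(\ln x)/k)^6$. Consequently

$$d+1\le n,\qquad \Lambda(x)/72\le d\le\ln x,\qquad \delta\ge x^{-1/9}. \tag{4}$$

We place the database in a $(d+1)$-dimensional subspace of $\mathbb R^n$. Projecting a query orthogonally onto this subspace does not change its reply, so we assume that all queries lie in it. The constructions can be rescaled to meet any diameter bound.

If $d<3$, then $\Lambda(x)<162$, and the following counting bound suffices.

**Lemma 3.4:** If the records are independent and uniform in a cube, then an attack with at most $Q$ queries almost surely discovers at most $kQ$ records.

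*Proof:* Fix the attacker's coins, and run it with the $j$th record removed. Its finite output is independent of that record, so it almost surely omits it. If the $j$th record is never returned in the true run, the two runs coincide. Thus, almost surely, only returned records are discovered. ■

Here and below we sometimes run an attack on a database whose size is not $N$. We let it stop if it sees replies that are impossible for size $N$, so it still makes at most $Q$ queries. Our bounds are over distributions of databases, so we may fix the attacker's coins.

### C. Discovering the Whole Database

**Theorem 3.1:** Let $n,k\ge1$ and $N\ge Ck$. There is a distribution of $N$-record databases in $\mathbb R^n$ on which every attack with at most $c(N/k)\Lambda(N)$ queries discovers the whole database with probability at most $1/N$.

*Proof:* Take $x=N$. If $d<3$, apply Lemma 3.4 with $c<1/162$. Otherwise $m=O(k+\ln N)$, so $m\le N/2$ when $C$ is large.

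Place $M=\lfloor N/(2m)\rfloor$ translates of the block with disjoint zones. Add $H=N-Mm\ge N/2$ independent *hidden records*. Each chooses one of the $\ell M$ sites uniformly, and then a uniform point of its hiding sphere. Since $M\ge N/(4m)$ and $m\le C\ell k$, for small $c$ the number $Q$ of queries satisfies
$$Q\le d\ell M/100.$$

Reveal the blocks to the attacker, and answer each query with all hidden records that it exposes. The true reply consists of revealed records, so it can be computed from this information.

First let the number of hidden records be Poisson with mean $H$. They then form a Poisson process, and each query inspects a region determined by the earlier answers. Given all answers, the hidden records in the unexposed region therefore form a Poisson process with the original intensity. Almost surely none of them is on the attacker's finite list.

The total load is at most $25Q\le d\ell M/4$. At least half of the sites thus have load at most $d/2$. By Lemma 3.3 and (4), the unexposed region has intensity at least $H\delta/2\ge N^{8/9}/4$. The attack succeeds with probability at most $\exp(-N^{8/9}/4)$.

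The Poisson variable equals $H$ with probability at least $1/(3\sqrt H)$. Conditioning on this event gives our distribution. On it the success probability is at most $3\sqrt N\exp(-N^{8/9}/4)$, which is at most $1/N$ for $N\ge C$. ■

### D. Discovering a Fraction of the Database

The preceding proof shows only that some records are missed. To hide almost all of them, we put a small copy of the block at a hiding place and repeat the construction inside the copy. Each block has one child on average, so the process is critical. An attacker who misses even a small fraction of the children explores a process that dies out.

**Theorem 3.2:** Let $n,k\ge1$ and $N\ge Ck$. There is a distribution of $N$-record databases in $\mathbb R^n$ with the following property. For every $Q$, every attack with at most $Q$ queries discovers at most
$$\frac{CkQ}{\Lambda(N/k)}+\sqrt{kN}$$
records, with probability at least $1-k/N$.

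*Proof:* Put $B=N/k$ and take $x=B$. If $d<3$, apply Lemma 3.4. Otherwise $m=O(k\ln B)$, so $M=\lfloor N/m\rfloor$ satisfies $1\le M\le B$. The proof has five parts.

(1) *The distribution.* Start with one root block. Independently, each site of each block receives a child with probability $1/\ell$. The child is a copy of its parent block scaled by $\lambda/(3R)$, centered at a uniform point of the site's hiding sphere. Zones, exposure and loads are scaled with each block. Add $N-Mm<m$ fixed padding records at distance more than $3R$ from the root's center.

The blocks form a critical Galton–Watson tree, which is almost surely finite. Our distribution is obtained by conditioning on it having exactly $M$ blocks. By the total progeny formula [14], this event has probability

$$\frac1M\Pr[\mathrm{Bin}(\ell M,1/\ell)=M-1]\ge\frac{1}{14M^{3/2}}. \tag{5}$$

To check the inequality, note that this binomial has mode $M$ and variance at most $M$. By Chebyshev's inequality it equals $M$ with probability at least $3/(20\sqrt M)$. The value $M-1$ is at least half as likely. We work with the unconditioned tree until part (5).

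(2) *Replies are local.* In the units of its parent, a child's zone has radius $\lambda/3$ and lies within distance $2$ of the parent's center. Hence the whole subtree of a block lies in its zone. Zones of siblings are disjoint. For a block $v$ and a query $q$, we claim the following.

(i) If $q$ is in the zone of $v$, then the reply lies in the subtree of $v$.

(ii) If $q$ is outside the zone of $v$, then the reply has no record from a proper descendant of $v$.

(iii) If $q$ is in the zone of a child of $v$, or the reply meets that child's subtree, then $q$ exposes the child's center with respect to $v$.

Claim (ii) is Lemma 3.2. Claim (iii) follows from Definition 3.2, with $z$ equal to $q$ or to the returned record.

For (i), we show that all records outside the subtree of $v$ are more than $3R$ from its center, in the units of $v$. This holds for the root. For a child, we need distance more than $\lambda$ in the units of its parent. The parent's clusters are at distance at least $\varepsilon-\lambda$, its frames at least $1$, and the sibling subtrees at least $1/\ell-\lambda$. All remaining records are at distance at least $3R-2$, by induction. Each of these bounds exceeds $\lambda$. Thus a query in the zone of $v$ has the $m\ge k$ records of $v$ within distance $2R$, and all records outside the subtree are farther away. This proves (i).

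(3) *A stronger server.* Reveal the padding and the root. Call a revealed block *open*. A *test* of a site with a query $q$ opens the child at that site if the child exists and $q$ exposes its center. Otherwise the test answers "nothing".

A query outside the root's zone causes no tests. For any other query $q$, take the deepest open block whose zone contains $q$. Test, one at a time, all its sites that have no open child. We call this a *round*. If $q$ lies in the zone of a newly opened child, continue with a round at that child.

By (iii), the last block tested has no child whose zone contains $q$. By (i)–(iii), the true reply always lies in the open blocks and the padding, so it can be computed from them. Each round adds load at most $25$. Every round after the first of a query follows the opening of a new block.

(4) *Few blocks are opened.* Put
$$D=\max\big\{\lceil200Q/(d\ell)\rceil,\ \lceil B^{1/3}\rceil\big\}.$$
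Let $\mathcal E$ be the event that $D$ blocks become open, and stop as soon as this happens. The total load is then at most $25(Q+D)$. So the number of sites with load above $d/2$ is at most
$$50(Q+D)/d\le\ell D/4+17D.$$
The open blocks have $\ell D$ sites, of which $D-1$ have open children. Since $\ell\ge40$, at least $\ell D/4$ of these sites have no open child and have load at most $d/2$.

A sequence of test results is an intersection of events that each concern one site. The sites therefore remain independent given the results. Consider one of the sites just counted, and let $\nu$ be the fraction of its hiding sphere left unexposed by its tests. Lemma 3.3 gives $\nu\ge\delta$. The conditional probability that the site has a child is
$$\frac{\nu/\ell}{1-1/\ell+\nu/\ell}\ge\frac\delta\ell.$$
Let $Y$ be the number of unopened children of open blocks. On $\mathcal E$ its conditional mean is at least $\delta D/4$, so
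$$\Pr[\mathcal E\text{ and }Y\le\delta D/8]\le e^{-\delta D/32}.$$

We now count children in a second way. The choice of the next block to open depends only on the sites of blocks opened earlier. Hence the numbers of children of the blocks, listed in order of opening, are independent $\mathrm{Bin}(\ell,1/\ell)$ variables. If fewer than $D$ blocks open, complete this sequence with independent copies. The sum $Z$ of its first $D$ terms is $\mathrm{Bin}(\ell D,1/\ell)$, with mean $D$.

On $\mathcal E$ we have $Z=D-1+Y$. By (4), $\delta D\ge B^{2/9}\ge16$. So if $\mathcal E$ occurs and $Y>\delta D/8$, then $Z\ge(1+\delta/16)D$. This has probability at most $e^{-\delta^2D/768}$. Since $\delta^2D\ge B^{1/9}$, we conclude that
$$\Pr[\mathcal E]\le2\exp(-B^{1/9}/768).$$

(5) *Conditioning on the size.* By inequality (5), under our distribution $\mathcal E$ has probability at most $28B^{3/2}\exp(-B^{1/9}/768)$. This is at most $1/B$ for $B\ge C$.

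Suppose $\mathcal E$ does not occur. In the unconditioned tree, given the test results, the center of an unopened child of an open block is uniform on the unexposed part of its hiding sphere. The offsets of its descendants are independent of that center. So the position of each record in an unopened block has no atoms, and almost surely none of these records is on the attacker's list. This remains true after conditioning on an event of positive probability.

The attacker therefore discovers only the padding and the records of fewer than $D$ blocks. Their number is at most
$$mD\le\frac{200mQ}{d\ell}+m(B^{1/3}+1)=O\Big(\frac{kQ}{\Lambda(B)}\Big)+O(kB^{1/3}\ln B).$$
For $B\ge C$, the last term is at most $k\sqrt B=\sqrt{kN}$. ■

## IV. Comparison of the Bounds and the Models

By the *cost* of a task we mean the least number of queries with which a randomized attack completes it, with probability at least $2/3$, on every $N$-record database in $\mathbb R^n$ of diameter at most $\Delta$.

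**Corollary 4.1:** Fix $\alpha,\gamma\in(0,1)$. For all sufficiently large $N$, the following hold in the reply model. The constants in items 2 and 4 may depend on $\alpha$ and $\gamma$.

1. If $n\ge\ln N$ and $\ln N\le k\le N/C$, then discovering the whole database costs $\Theta((N/k)\log N)$.
2. If $n\ge\ln N$ and $\ln N\le k\le N^{1-\gamma}$, then discovering $\alpha N$ records also costs $\Theta((N/k)\log N)$.
3. If $n\ge\ln N$ and $1\le k\le N/C$, then the sweep scheme is within a factor $O(\log\log N)$ of the cost of discovering the whole database.
4. If $k=1$, then discovering $\alpha N$ records costs $\Omega(N\min\{n,\log N/\log\log N\})$.

*Proof:* Theorem 2.1 gives the upper bounds. In item 1 we have $\Lambda(N)\ge\ln N/\ln3$, and in item 3 we have $\Lambda(N)\ge\ln N/\ln(2+\ln N)$. Theorem 3.1 applies to both. In items 2 and 4 we have $\sqrt{kN}=o(N)$, so Theorem 3.2 forces $Q=\Omega(\alpha(N/k)\Lambda(N/k))$. This is item 4 when $k=1$. In item 2, $\Lambda(N/k)\ge\gamma\ln N/\ln3$. ■

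Section IV of [1] compares a minimum of $N$ queries in the reply model with $k=1$ against a minimum of $(n+1)N$ in the score model. Item 4 shows that the first of these is not attainable up to an absolute constant. For $n\le\log N/\log\log N$, full replies already require $\Omega(nN)$ queries in the worst case. A score can be computed from a reply, so item 4 holds in the score model as well.

The corollary also describes what a quota on the total number of queries can achieve. In the range of item 2, a large constant times $(N/k)\log N$ queries suffices to copy any database. A small constant times the same quantity leaves 99 percent of the records undiscovered, with high probability, on the distribution of Theorem 3.2. That distribution uses extremely small distances between records, and a particular real database may be much easier to copy.

## V. Conclusion

We determined how far the probing attacks of [1] can be improved for exact Euclidean replies and unrestricted adaptive queries. When $n\ge\ln N$ and $\ln N\le k\le N/C$, the worst-case cost of a copy is $\Theta((N/k)\log N)$. If also $k\le N^{1-\gamma}$, every fixed fraction of the database costs the same order. The lower bounds are asymptotic, and we have not optimized their constants.

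For $k=o(\log N)$ in high dimension, our bounds leave a gap of at most $O(\log\log N)$. We also have not determined the cost when $n$ is much smaller than $\log N$. Finally, we do not know whether Theorem 3.2 holds when the ratio of the largest to the smallest distance between records is polynomial in $N$.
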